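# Erasing Loops from Reverse Replay via Strong, Slowly Recovering Synaptic Depression

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher-information learning at depressing synapses favors connections that point backward along a traveling wave. We ask what the same rules store when the stimulus backtracks and crosses its own path. We place one neuron at each vertex of a finite graph and let the stimulus drive the two ends of the edge being crossed.

Suppose that depression is strong, and that recovery is slow compared with the period over which each place is revisited. We prove that each neuron's largest weight gradient then points to the place from which it was *first* entered, and we give a sharp condition for this. Under a small budget of nonnegative weight per axon, these synapses uniquely maximize the exact Fisher information. They form a tree, and following it replays the experience backward with its loops erased.

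Three further results hold in the limit of negligible recovery and brief postsynaptic potentials, with each step depleting resources by a factor $e^{-\lambda}$. For $\lambda>\ln2$, the release-probability gradient is positive exactly on the tree. For random exploration of bounded-degree graphs, replay along the strongest synapses has a transition at $\lambda=\ln2$, from early trapping to a complete loop-erased return. On an exhaustively explored linear track, a stochastic readout returns in linear mean time for every $\lambda>0$. Finally, with finite recovery and brief postsynaptic potentials, the long-run gradient under random exploration ranks neighbors by their edge probabilities in a random spanning forest.

## I. Introduction

After running along a track, a rat reactivates its place cells in reverse order [1]. Short-term depression offers one explanation. A depressing synapse transmits most at the start of a presynaptic burst, so Hebbian plasticity gated by transmission favors targets that were active earlier. Haga and Fukai [2] demonstrated this bias in simulations and used it for goal-directed learning.

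Shimizu and Toyoizumi [3] derived the bias from a normative principle. Extending the framework of [4] to Tsodyks–Markram synapses [5], they obtained Fisher-information learning rules for both weight and release probability. They found numerically that a ring trained on a traveling wave replays it backward. Reich et al. [6] have since obtained reverse replay on a ring from transmission delays.

On such a ring each neuron has one predecessor, so "backward" has one meaning. During exploration, a place is entered repeatedly from different sides, and passages are crossed in both directions. Which path do these rules replay when the experience crosses itself?

We find that strong, slowly recovering depression erases the loops. Each neuron spends most of its synaptic resources on its first encounter, and so connects to the place from which it was first entered. For a random walk, these connections form the Aldous–Broder spanning tree [7, 8]. We determine the exact condition that guarantees this tree, for finite synaptic time constants. In the limit of negligible recovery and brief postsynaptic potentials, we show that the release-probability rule selects the tree by sign alone, and that the threshold is sharp for typical paths as well as for worst-case ones. We also solve two cases outside the strong-depression, slow-recovery regime.

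Other neural mechanisms for finding a way back are known. Ponulak and Hopfield [9] orient connections toward a goal by applying reversed spike-timing plasticity to a spreading wavefront. Endotaxis [10] learns a map and then climbs an internally generated goal signal. Giving special credit to first visits is also familiar from reinforcement learning [11]. Here first-visit selection follows from the information gradient and vesicle depletion, with a time-symmetric stimulus and a single trajectory. To our knowledge, this link between synaptic depression and loop erasure has not been made before.

## II. Model

### A. Neurons and Stimulus

We place a neuron at each of the $N$ vertices of a finite, connected, simple graph. An *episode* is a path $X_0=o,X_1,\dots,X_n$ along edges, with $n\ge1$. We call $o$ home. The steps occupy consecutive time intervals that fill $[0,T]$.

During step $m$, exactly the two neurons $X_{m-1}$ and $X_m$ are driven, and we call them *partners*. The drive does not depend on the direction of travel. Let $a_i(t)\in\{0,1\}$ indicate whether neuron $i$ is driven. It fires with conditional intensity

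$$\rho_i(t)=a_i(t)\,g\big(\theta+v_i(t^-)\big).$$

Here $\theta$ is the encoded input amplitude, $v_i$ is the recurrent input, and $g$ is smooth, positive and increasing. Neurons are thus silent outside their place fields during learning. We write $\nu=g(\theta)$.

### B. Depressing Synapses

As in [3], with presynaptic spike times $t_j^f$,

$$v_i(t)=\sum_{j\ne i}\ \sum_{t_j^f\le t}e^{-(t-t_j^f)/\tau_m}\,w^0_{ij}U_{ij}\,d_{ij}(t_j^{f-}),$$

$$\dot d_{ij}=\frac{1-d_{ij}}{\tau_d}-U_{ij}\,d_{ij}(t^-)\sum_f\delta(t-t_j^f),\qquad d_{ij}(0)=1.$$

Unless stated otherwise, all release probabilities equal $U\in(0,1]$. We put $b=U\nu$ and allow $\tau_d=\infty$.

### C. Fisher Information

The Fisher information about $\theta$ is [3, 4]

$$J=\Big\langle\sum_i\int_0^T a_i(t)\,\frac{g'^2}{g}\big(\theta+v_i(t)\big)\,dt\Big\rangle. \tag{1}$$

We assume $\chi:=(g'^2/g)'(\theta)>0$. This holds for exponential $g$, and for a logistic $g$ below one third of its maximal rate.

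At $w^0=0$, the weight rule of [3, Eq. (18a)] becomes $\partial J/\partial w^0_{ij}=\chi\tau_mG_{ij}$ for $i\neq j$, where

$$G_{ij}=\int_0^T a_i(t)\,y_j(t)\,dt,\qquad y_j(t)=\frac1{\tau_m}\int_0^te^{-(t-s)/\tau_m}r_j(s)\,ds. \tag{2}$$

The mean release rate $r_j$ and the mean resource $d_j$ obey

$$r_j=b\,a_jd_j,\qquad \dot d_j=\frac{1-d_j}{\tau_d}-r_j,\qquad d_j(0)=1. \tag{3}$$

To first order in $w^0$, the release-probability rule is $\partial J/\partial U_{ij}=\chi\tau_mw^0_{ij}\,\partial_UG_{ij}$, evaluated at $U=U_{ij}$.

## III. Results

We first treat arbitrary episodes, for the weight rule and then for the release-probability rule. We then study random exploration. Proofs are given in the appendices.

### A. The weight rule stores first entrances

#### 1. The first-entrance tree

For a visited vertex $j$, let $p(j)$ be its partner in the first step during which it is driven. For $j\ne o$, this is the vertex from which $j$ was first entered. Since $p(j)$ was then visited before $j$, the arrows $j\to p(j)$ with $j\ne o$ form a tree directed toward home. The remaining arrow, $o\to p(o)=X_1$, lies on an edge of the same tree.

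The *loop erasure* of a path is obtained by repeatedly jumping to the last occurrence of the current vertex and taking the next step. In the reversed episode, the last occurrence of $j$ is the original first arrival. Therefore

$$X_n,\ p(X_n),\ p(p(X_n)),\ \dots,\ o \tag{4}$$

is the loop erasure of the reversed episode. For example, the episode $o,a,b,c,a,e$ gives $e,a,o$.

#### 2. A sharp condition for learning the tree

Put $\kappa=b+1/\tau_d$. A rested synapse driven continuously for a time $t$ has mean total release

$$Q(t)=\frac{b\,t}{\kappa\tau_d}+\frac{b^2}{\kappa^2}\big(1-e^{-\kappa t}\big).$$

The part that has passed through the postsynaptic filter by time $t$ is

$$\widetilde Q(t)=\int_0^tQ'(s)\big(1-e^{-(t-s)/\tau_m}\big)\,ds.$$

Let $\delta_j$ be the duration of the first step in which $j$ is driven. Its *span* $S_j$ is the time from the start of that step to the end of the last step in which $j$ is driven.

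**Theorem 1.** *Consider any episode, any $\tau_m>0$ and any $\tau_d\in(0,\infty]$.*

*(a) If*

$$Q(S_j)<2\,\widetilde Q(\delta_j), \tag{5}$$

*then $G_{p(j)j}>G_{ij}$ for every $i\notin\{j,p(j)\}$.*

*(b) Whenever $S>\delta>0$ and $Q(S)>2\widetilde Q(\delta)$, this conclusion fails for some episode with $\delta_j=\delta$ and $S_j=S$.*

*(c) Suppose (5) holds for every visited neuron. Optimize the weights among visited neurons subject to $w^0_{ij}\ge0$ and $\sum_iw^0_{ij}\le C$ for each $j$. For all sufficiently small $C>0$, depending on the episode and parameters, the exact Fisher information (1) has the unique maximizer*

$$w^0_{ij}=C\,\mathbf 1[i=p(j)]. \tag{6}$$

*(d) Replace $r_j$ in (2) by the actual release in a single trial at $w^0=0$. Suppose all steps last at least $\delta$, all spans are at most $S$, and a positive integer $K$ satisfies*

$$2\big[1-(1-U)^K\big]\big(1-e^{-\delta/(2\tau_m)}\big)>1+S/\tau_d.$$

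*Then the conclusion of (a) holds for all visited neurons with probability at least $1-N\,\mathbb P(\mathrm{Poisson}(\nu\delta/2)<K)$.*

Condition (5) limits the span of each place but not the duration of the episode. As $b\to\infty$ and $\tau_m\to0$, it becomes $S_j<\tau_d+2\delta_j$. For a finite example, take $\tau_d=0.5$ s, $\tau_m=10$ ms, $b=75\ \mathrm{s}^{-1}$ and $\delta_j=50$ ms. Then (5) allows spans up to $0.49$ s.

The budget in (c) differs from the zero-mean, fixed-norm constraint of [3]. Under that constraint the first-order optimum is an increasing affine function of $G_{ij}$. By (a), the tree is then formed by the strongest outgoing synapse of each neuron.

#### 3. Replay in the spiking network

For readout, remove the place-field gating and let each neuron fire at rate $g(h_{\rm bg}+v_i)$.

**Proposition 2.** *Take the weights (6), with any $C>0$. Start from $v_i=0$ and $d_{ij}=1$, and force one spike in a visited neuron $x_0\neq o$. Let $x_0,\dots,x_\ell=o$ be its path in the tree. Put $\nu_0=g(h_{\rm bg})$ and $\nu_1=g(h_{\rm bg}+CU/e)$. With probability at least*

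$$1-\ell e^{-\nu_1\tau_m}-N\ell\,\nu_0\tau_m,$$

*home fires by time $\ell\tau_m$, and the neurons recruited up to its first spike are exactly $x_0,\dots,x_\ell$, in that order.*

The bound is close to one when background firing is low and either the readout gain is high or the weights have been scaled up after learning.

Reversing transitions does not by itself shorten replay. Consider a readout that, at $j$, picks one of the $N_j$ visits to $j$ uniformly and moves to its predecessor, stopping if it picks time zero. Its expected visit counts $V_i$ are the unique solution of

$$V_i=\mathbf 1[i=X_n]+\sum_jV_jN_{i\to j}/N_j,$$

where $N_{i\to j}$ counts transitions in the episode. The solution is $V_i=N_i$, so this readout takes $n$ steps on average, as many as the experience.

### B. The release-probability rule selects the tree by sign

We call $\tau_d=\infty$, $\tau_m\to0$ the *slow-recovery limit*. List the successive partners of $j$ as $s_1=p(j),s_2,\dots$, and let $\sigma_k$ be the total duration of its first $k$ driven steps. In this limit, Eqs. (2) and (3) give

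$$G_{ij}=\sum_{k:\,s_k=i}\big(e^{-b\sigma_{k-1}}-e^{-b\sigma_k}\big),\qquad\sigma_0=0. \tag{7}$$

Every partner has a positive weight gradient, so the weight rule needs competition to isolate the tree. In contrast, the presynaptic factor for $U$ can turn negative during sustained firing, as observed in [3]. This makes competition unnecessary.

**Theorem 3.** *In the slow-recovery limit, consider any episode whose steps last at least $\delta$. If $\lambda:=U\nu\delta>\ln2$, then for every visited $j$,*

$$\partial_UG_{p(j)j}>0,\qquad \partial_UG_{ij}<0\quad\text{for every other partner } i \text{ of } j.$$

*The constant $\ln2$ cannot be lowered.*

Now hold positive weights fixed and run $\dot U_{ij}=w^0_{ij}\,\partial_UG_{ij}(U_{ij})$ on this episode, clipped to $[0,1]$ and started above $\ln2/(\nu\delta)$. By Theorem 3, the synapses $j\to p(j)$ reach $U_{ij}=1$. Every other synapse between partners satisfies $\limsup_{t\to\infty}U_{ij}\le\ln2/(\nu\delta)$. Presynaptic plasticity alone thus stores the tree.

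### C. Case Study: Random Exploration

From now on the episode is a simple random walk and every step lasts $\delta$. We write $\lambda=U\nu\delta$ and $q=e^{-\lambda}$. In the slow-recovery limit, position $k$ in a partner list receives the share $q^{k-1}(1-q)$.

#### 1. A transition from trapping to loop-erased return

Stop the walk when it first reaches a nonempty goal set that does not contain $o$. Let $\hat p(j)$ maximize $G_{ij}$ over $i\ne j$, with ties broken by a fixed ordering. The *strongest-synapse replay* is $x_0=X_n$, $x_{k+1}=\hat p(x_k)$. Let $\Lambda$ be the number of distinct vertices it visits.

**Theorem 4.** *Take the slow-recovery limit on a graph of maximal degree $D$.*

*(a) If $\lambda\ge\ln2$, the replay reaches home along the loop-erased path (4).*

*(b) If $0<\lambda<\ln2$, choose a positive integer $K$ with $q-q^{2K+1}>1/2$. Then, regardless of the size of the graph,*

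$$\mathbb P(\Lambda>m)\le\big(1-D^{-2K}\big)^{m-2}\qquad(m\ge2).$$

Below the threshold, the probability of reaching home therefore decays exponentially with its distance from the goal set. At and above the threshold, it equals one.

For $\lambda\ge\ln2$, known results describe what is stored. If the walk runs until it has visited every vertex, its first-entrance tree is a uniform spanning tree [7, 8].

On the square lattice, stop the walk when it leaves a disc of radius $L$ centered at home. Erasing loops forward or backward gives the same law, up to reversal [12, Lemma 7.2.1]. The expected erased length is $L^{5/4+o(1)}$ [13; 14, Theorem 1.1]. An experience of order $L^2$ steps is thus replayed in $L^{5/4+o(1)}$ steps on average. For $\lambda<\ln2$, the mean number of replayed places stays bounded as $L\to\infty$.

#### 2. Weak depression suffices for a stochastic readout on a track

Below the threshold the graded weights still carry directional information. Let the walk explore the track $\{0,\dots,L\}$ indefinitely, starting from $o=0$. In the slow-recovery limit, $\sum_{i\neq j}G_{ij}=1$. Define a *stochastic replay* that moves from $j$ to $i$ with probability $G_{ij}$. Let $t_L$ be its mean number of steps from $L$ to home, averaged also over the exploration.

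**Theorem 5.** *In this setting, for every $\lambda>0$ and $L\geq1$,*

$$t_L\le L\,\frac{\cosh\lambda}{\cosh\lambda-1}. \tag{8}$$

*The limit $c(\lambda)=\lim_{L\to\infty}t_L/L$ exists, and $c(\lambda)\sim2/\lambda^2$ as $\lambda\to0$. Thus the constant in (8) is asymptotically sharp.*

With static synapses, the normalized weights give an unbiased walk and $t_L=L^2$. In this setting, any amount of depression makes the return time linear.

This does not follow from the mean bias alone, because a walk in a random environment can drift on average and still have zero speed [15]. Indeed, the mean homeward bias here is $1-q\sim\lambda$, while the speed $1/c(\lambda)$ is asymptotically only $\lambda^2/2$. The disorder left by a single exploration cancels the entire first-order term.

#### 3. Long exploration with recovery stores a forest

Finally, let $\tau_d<\infty$ and $z=e^{-\delta/\tau_d}$. In a *rooted spanning forest*, each vertex is either a root or points to a neighbor, and there are no directed cycles. Give a forest probability proportional to

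$$\prod_{j\ \rm root}(1-z)\prod_{j\ \rm not\ root}\frac z{\deg j}.$$

This is the random forest of [16, 17]. Let $F_{ij}$ be the probability that $j$ points to $i$.

**Theorem 6.** *Let $\tau_m\to0$, with any $U\in(0,1]$ and any finite $\tau_d$. There are constants $A_j$ and $B_j>0$, independent of the starting point, such that almost surely*

$$\lim_{n\to\infty}G_{ij}/n=A_j+B_jF_{ij}\qquad\text{for every neighbor } i\text{ of } j.$$

Static synapses would give all neighbors the same limit. Depressing synapses rank them by forest probabilities, on a scale set by $\tau_d$. The proof shows that the preferred neighbors are those from which a quick return is least likely. The location of home is forgotten at this order.

## IV. Discussion

On a self-crossing path, the onset sensitivity identified in [3] determines which predecessor is stored. Under condition (5), it is the first one. This gives a test that a traveling wave cannot provide. At a place entered from two sides, reverse replay should leave by the side of the first entry, even if the other side was used more often and more recently. The resulting route is free of loops, although it need not be a shortest path.

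The main restriction is the recovery time. With $\tau_d=0.5$ s, the guarantee extends only to brief loops. Mice can return directly to the entrance of a labyrinth after long explorations [18], but applying this mechanism to such behavior would require much slower depression or a time-compressed input sequence.

The model also uses binary place fields with two driven neurons at a time, and learning takes place at weak coupling. Theorems 3–5 assume the slow-recovery limit. Theorems 4 and 5 concern abstract readouts of the weights, and only Proposition 2 treats spiking replay. We have not determined the return time of stochastic replay on graphs with cycles, or treated densely overlapping fields.

## Appendix A: The weight rule and spiking replay

### 1. Proof of Theorem 1(a), (b) and (d)

Measure time from the moment $j$ is first driven. Let $d^{\rm on}$ solve (3) with $a_j\equiv1$. Comparison of these scalar equations gives $d_j\ge d^{\rm on}$. Integrating (3),

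$$\int_0^\infty y_j\,dt=\int_0^{S_j}r_j\,dt=1-d_j(S_j)+\int_0^{S_j}\frac{1-d_j}{\tau_d}\,dt\le Q(S_j). \tag{A1}$$

The integral of $y_j$ over the first step is $\widetilde Q(\delta_j)$. Only $j$ and $p(j)$ are driven during that step. Hence

$$G_{p(j)j}\ge\widetilde Q(\delta_j),\qquad G_{ij}\le Q(S_j)-\widetilde Q(\delta_j)\quad\text{for } i\notin\{j,p(j)\}.$$

This proves (a).

For (b), take a path through distinct vertices $o,j,k,l$, with step durations $\delta$, $S-\delta$ and $T'$. Then $G_{oj}=\widetilde Q(\delta)$. As $T'\to\infty$, we have $G_{kj}\to Q(S)-\widetilde Q(\delta)>\widetilde Q(\delta)$.

For (d), the resource balance in (A1) holds for each spike train and bounds the total release by $1+S/\tau_d$. The $k$th spike releases at least $U(1-U)^{k-1}$. If $j$ fires at least $K$ spikes in its first $\delta/2$ of drive, the filtered release during its first step is at least

$$\big[1-(1-U)^K\big]\big(1-e^{-\delta/(2\tau_m)}\big).$$

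This exceeds half the total, so the argument for (a) applies. The spike count is Poisson with mean $\nu\delta/2$, and a union bound finishes the proof. ∎

### 2. Proof of Theorem 1(c)

Fix a spike history with $M$ spikes. Each synapse releases at most $1+T/\tau_d$ in total. Thus $v_i$ is linear in $w^0$, with coefficients bounded uniformly over histories. The likelihood ratio with respect to the uncoupled network is

$$\prod_{i,f}\frac{g(\theta+v_i(t_i^{f-}))}{\nu}\ \exp\Big(-\sum_i\int_0^Ta_i\,[g(\theta+v_i)-\nu]\,dt\Big).$$

Multiply this ratio by the expression inside the brackets in (1). On any bounded set of weights, the product and its first derivatives are bounded by $c_0e^{c_0M}$ for some constant $c_0$. Since $M$ is Poisson in the uncoupled network, dominated convergence shows that $J$ is continuously differentiable.

At $w^0=0$ the gradient is $\chi\tau_mG$. By (a) and continuity, for small $C$ we have

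$$\frac{\partial J}{\partial w^0_{p(j)j}}>0,\qquad\frac{\partial J}{\partial w^0_{p(j)j}}>\frac{\partial J}{\partial w^0_{ij}}\quad(i\notin\{j,p(j)\})$$

throughout the feasible set. Every feasible point satisfies $C-w^0_{p(j)j}\ge\sum_{i\ne p(j)}w^0_{ij}$. Unless the point is (6), the left side is positive for some $j$. Therefore $J$ increases strictly along the segment from that point to (6). ∎

### 3. Proof of Proposition 2

After the first spike of $x_k$, the input to $x_{k+1}$ is at least $CU/e$ for a time $\tau_m$. The conditional probability that $x_{k+1}$ has not fired by the end of this interval is at most $e^{-\nu_1\tau_m}$. So home fires by time $\ell\tau_m$, except with probability at most $\ell e^{-\nu_1\tau_m}$.

Unforced spikes emitted with $v_i(t^-)=0$ have total intensity at most $N\nu_0$. The probability that one occurs by time $\ell\tau_m$ is at most $N\ell\nu_0\tau_m$. If none occurs, each newly recruited neuron is the target of a neuron that has already fired. Each neuron has at most one target, so recruitment follows $x_0,\dots,x_\ell$. ∎

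## Appendix B: Signs of the release-probability gradient

**Proof of Theorem 3.** Put $\varphi(x)=xe^{-x}$. Differentiating (7) gives

$$U\,\partial_UG_{ij}=\sum_{k:\,s_k=i}\big[\varphi(b\sigma_k)-\varphi(b\sigma_{k-1})\big]. \tag{B1}$$

For $k\ge2$, both $x=b\sigma_{k-1}$ and $y=b(\sigma_k-\sigma_{k-1})$ are at least $\lambda$. Since $1+s\le2^s$ for $s\ge1$,

$$\frac{\varphi(x+y)}{\varphi(x)}\le\Big(1+\frac y\lambda\Big)e^{-y}\le2^{y/\lambda}e^{-y}<1.$$

All terms with $k\ge2$ are therefore negative. This proves the claim for partners other than $p(j)$.

The sum of (B1) over all partners telescopes to $\varphi(b\sigma_{\rm last})>0$. The expression for $p(j)$ must therefore be positive.

For sharpness, take a path through distinct vertices $o,j,k$, with both steps of duration $\delta$. Then $U\partial_UG_{kj}=\lambda e^{-\lambda}(2e^{-\lambda}-1)$, which is nonnegative for $\lambda\le\ln2$. ∎

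## Appendix C: Random exploration

### 1. Proof of Theorem 4

The episode is finite almost surely, so each neuron's shares sum to less than one. If $\lambda\ge\ln2$, its first share is at least $1/2$. Hence $\hat p=p$, which proves (a).

For (b) we insert a short pattern into the walk, in the spirit of Kesten's pattern argument [19]. Fix $m\ge2$ and an episode with $\Lambda>m$. Then $x_0,\dots,x_m$ are distinct. The vertices $x_{m-1}$ and $x_m$ are adjacent. Neither is in the goal set, because $x_0$ is the only goal vertex visited.

At the first arrival at $x_m$, insert $K$ round trips $x_m\to x_{m-1}\to x_m$. The result is an admissible episode whose probability is at least $D^{-2K}$ times that of the original. Only two partner lists change.

*The list of $x_m$.* The vertex $x_{m-1}$ now occupies positions $2,\dots,2K+1$, or positions $1,\dots,2K$ if $x_m=o$. Its share is at least $q-q^{2K+1}>1/2$. So $x_m$ now points to $x_{m-1}$.

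*The list of $x_{m-1}$.* Here $2K$ copies of $x_m$ are inserted after some position $k\ge0$. The later shares, whose sum was at most $q^k$, are multiplied by $q^{2K}$. The total share of $x_m$ gains $q^k(1-q^{2K})$ and loses at most that amount. No other vertex gains. So $x_{m-1}$ still points to $x_m$, also under the tie-breaking rule.

The new replay is therefore $x_0,\dots,x_m,x_{m-1},x_m,\dots$, and has $\Lambda=m+1$.

The insertion is injective. From the new episode, compute the replay to find $x_m$, and delete the $2K$ steps after the first arrival there. Summing over episodes gives

$$\mathbb P(\Lambda=m+1)\ge D^{-2K}\,\mathbb P(\Lambda>m).$$

Hence $\mathbb P(\Lambda>m+1)\le(1-D^{-2K})\,\mathbb P(\Lambda>m)$, and induction proves (b). ∎

### 2. Proof of Theorem 5

*The learned environment.* Construct the walk from independent sequences of fair coins, one sequence at each interior site. Every site is visited infinitely often, so all the coins are used.

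The partner list of an interior site $j$ begins with $j-1$. It continues in equal pairs, because each excursion returns from the side on which it left. Thus the homeward probabilities $Z_j=G_{j-1,j}$, for $0<j<L$, are independent copies of

$$Z=1-q+Y,\qquad Y=q(1-q^2)\sum_{k\ge0}q^{2k}\xi_k,$$

where the $\xi_k$ are independent and uniform on $\{0,1\}$.

*Reduction to one moment.* We use the standard hitting-time recursion [15]. Given the weights, let $T_j$ be the mean time from $j$ to $j-1$. Then

$$T_L=1,\qquad T_j=Z_j^{-1}+(Z_j^{-1}-1)\,T_{j+1}.$$

Put $\mu=\mathbb E[1/Z]\ge1$. Independence gives $\mathbb ET_j=\mu+(\mu-1)\mathbb ET_{j+1}$. If $\mu<2$, these means increase to $\mu/(2-\mu)$ as $L-j\to\infty$. In that case

$$t_L\le\frac{L\mu}{2-\mu},\qquad c(\lambda)=\frac{\mu}{2-\mu}. \tag{C1}$$

*Upper bound on $\mu$.* Separating the first coin shows that $Y$ has the law of $q^2(Y+2\xi\sinh\lambda)$, where $\xi$ is an independent fair coin. The index of the first nonzero $\xi_k$ is geometric, so $\ln Y$ is integrable. Taking expected logarithms gives

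$$\mathbb E\ln\frac{Y+2\sinh\lambda}{Y}=4\lambda.$$

Equivalently, $\mathbb E\,\Phi(1/Z)=4\lambda$, where

$$\Phi(x)=\ln\frac{1+(e^\lambda-1)x}{1-(1-e^{-\lambda})x},\qquad1\le x<x_*:=\frac1{1-q}.$$

The function $\Phi$ is increasing. It is also convex on this interval, because

$$\Phi''(x)=(x_*-x)^{-2}-(x_*-1+x)^{-2}>0.$$

Jensen's inequality now yields

$$\mu\le\Phi^{-1}(4\lambda)=\frac{e^{4\lambda}-1}{(e^\lambda-1)(e^{3\lambda}+1)}=\frac{2\cosh\lambda}{2\cosh\lambda-1}<2. \tag{C2}$$

Substitution in (C1) proves (8).

*Lower bound on $\mu$.* Write $Z=(1-q/2)(1+\zeta)$, where

$$\zeta=\sum_{k\ge0}c_k(2\xi_k-1),\qquad c_k=\frac{q^{2k+1}(1-q^2)}{2-q}.$$

The variable $\zeta$ is symmetric and $|\zeta|<1$. With $\varepsilon=1-q$,

$$\mathbb E\zeta^2=\frac{q^2(1-q^2)}{(2-q)^2(1+q^2)}=\varepsilon-\tfrac72\varepsilon^2+O(\varepsilon^3),$$

$$\mathbb E\zeta^4=3(\mathbb E\zeta^2)^2-2\sum_kc_k^4=3\varepsilon^2+O(\varepsilon^3).$$

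By symmetry,

$$\mu=\frac2{1+\varepsilon}\,\mathbb E\frac1{1-\zeta^2}\ge\frac{2\,(1+\mathbb E\zeta^2+\mathbb E\zeta^4)}{1+\varepsilon}=2-\lambda^2+O(\lambda^3).$$

Equation (C2) gives $\mu\le2-\lambda^2+O(\lambda^4)$. Hence $2-\mu\sim\lambda^2$, and (C1) gives $c(\lambda)\sim2/\lambda^2$. ∎

### 3. Proof of Theorem 6

Fix $j$. For a neighbor $i$, put $\psi_i=\mathbb E_i[z^H]$, where $H$ is the number of steps needed to reach $j$ from $i$. We express both sides of the claim through $\psi_i$.

*The forest.* Kill the walk with probability $1-z$ before each step. Wilson's theorem [16] states that the forest path from $j$ to its root has the law of the loop erasure of this walk started at $j$. The erased path begins with $j\to i$ exactly when the last visit to $j$ is followed by a step to $i$. If $\gamma_j$ is the expected number of visits to $j$, then

$$F_{ij}=\gamma_j\,\frac z{\deg j}\,(1-\psi_i). \tag{C3}$$

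*The gradient.* As $\tau_m\to0$, $G_{ij}$ becomes the total release of $j$ during steps with partner $i$. By (3), a driven step that begins with resource $d$ releases $\alpha_0+\alpha_1d$, where $\alpha_0$ is constant and $\alpha_1=b(1-e^{-\kappa\delta})/\kappa>0$.

Cut the walk into its independent excursions from $j$. Let the $k$th excursion have $R_k\ge2$ steps. Neuron $j$ is driven only in its first and last steps. The resource $e_k$ after the first step depends only on earlier excursions. The resource before the last step is

$$1-(1-e_k)\,z^{R_k-2}.$$

Thus $e_{k+1}$ is an affine function of $e_k$, with coefficients determined by $R_k$ and slope at most $e^{-2\kappa\delta}<1$. The sequence approaches a stationary solution at a geometric rate. That solution is a function of an independent, identically distributed sequence of excursions, so the ergodic theorem applies. Its mean $\bar e$ is less than one.

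The first step of an excursion goes to a uniformly chosen neighbor, independently of the resource. It therefore contributes equally to all neighbors in the long run.

Reversing an excursion preserves its probability. Hence the last step also has a uniform partner, and

$$\mathbb E\big[z^{R_k-2};\ \text{the last step comes from } i\big]=\frac{\psi_i}{z\deg j}.$$

The number of excursions per step tends to the stationary probability $\pi_j>0$. Therefore, almost surely,

$$\lim_{n\to\infty}\frac{G_{ij}}n=A_j'-\frac{\pi_j\alpha_1(1-\bar e)}{z\deg j}\,\psi_i,$$

with $A_j'$ independent of $i$ and of the starting point. Comparing with (C3) proves the theorem, with $B_j=\pi_j\alpha_1(1-\bar e)/(z^2\gamma_j)>0$. ∎

## References

1. D. J. Foster and M. A. Wilson, Nature **440**, 680 (2006).
2. T. Haga and T. Fukai, eLife **7**, e34171 (2018).
3. G. Shimizu and T. Toyoizumi, *Reshaping Neural Representation via Associative, Presynaptic Short-Term Plasticity*, arXiv:2601.10397 (2026).
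4. T. Toyoizumi, K. Aihara, and S. Amari, Phys. Rev. Lett. **97**, 098102 (2006).
5. M. V. Tsodyks and H. Markram, Proc. Natl. Acad. Sci. USA **94**, 719 (1997).
6. G. Reich, M. Cook, K. Obermayer, and P. Vilimelis Aceituno, *Forward and reverse delay-driven hippocampal replay without symmetric plasticity*, arXiv:2608.21814 (2026).
7. D. J. Aldous, SIAM J. Discrete Math. **3**, 450 (1990).
8. A. Broder, in *Proc. 30th IEEE Symposium on Foundations of Computer Science* (1989), p. 442.
9. F. Ponulak and J. J. Hopfield, Front. Comput. Neurosci. **7**, 98 (2013).
10. T. Zhang, M. Rosenberg, Z. Jing, P. Perona, and M. Meister, eLife **12**, RP84141 (2023).
11. S. P. Singh and R. S. Sutton, Mach. Learn. **22**, 123 (1996).
12. G. F. Lawler, *Intersections of Random Walks* (Birkhäuser, 1991).
13. R. Kenyon, Acta Math. **185**, 239 (2000).
14. R. Masson, Electron. J. Probab. **14**, 1012 (2009); arXiv:0806.0357.
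15. F. Solomon, Ann. Probab. **3**, 1 (1975).
16. D. B. Wilson, in *Proc. 28th ACM Symposium on Theory of Computing* (1996), p. 296.
17. L. Avena and A. Gaudillière, J. Theor. Probab. **31**, 1975 (2018).
18. M. Rosenberg, T. Zhang, P. Perona, and M. Meister, eLife **10**, e66175 (2021).
19. H. Kesten, J. Math. Phys. **4**, 960 (1963).
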